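# A Low-Dimensional PAC-Bayesian View of Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The domain adaptation bound of Germain et al. weights the voters' source joint error by a density ratio, which is infinite once the target uses a feature that the source lacks. We ask in which space this ratio has to be measured. Under a Gaussian prior, we prove that a single $k$-dimensional subspace, chosen without labels, serves all posteriors at once. The shift in all other directions is paid for by a term proportional to $\mathrm{KL}(\rho\|\pi)/k$. The result covers any two domains, and voters ranging from linear classifiers to networks of any size. The rate in $k$ is optimal, and principal components may need exponentially more dimensions. We also give a dimension-free generalization bound and a convex program that finds such a subspace.

## 1 Introduction

In *domain adaptation* (DA), a classifier trained on a labeled source domain has to perform on a target domain for which only unlabeled data are available. Any guarantee needs a link between the domains, such as a classifier that is good on both [3], or a density ratio with a finite moment [4]. Germain et al. [1, 2] followed the second route for majority votes. Their bound combines the voters' disagreement on the target with their joint error on the source, the latter being weighted by a moment of the ratio. This ratio is computed in the whole input space. It is therefore infinite if target examples use a word that source examples never use, as one expects in their benchmark of product reviews with about 40,000 attributes. Their algorithm DALC nevertheless works well there.

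In this paper, we ask *in which space the two domains need to overlap*. For the Gaussian prior of [1], we show that for any two input distributions and any $k$, there is a subspace of dimension at most $k$ such that every posterior $\rho$ satisfies

$$
\mathbf R_{\mathcal T}(G_\rho)\le\frac12\mathbf d_{\mathcal T_{\mathbf X}}(\rho)+\left(\sqrt{\beta\,\mathbf e_{\mathcal S}(\rho)}+\sqrt{\frac{(\beta+1)\,\mathrm{KL}(\rho\|\pi)}{k+1}}\right)^2, \tag{1}
$$

where $\beta$ is the largest density ratio between the two domains *projected on that subspace*. The voters still use all features, and the domains may be mutually singular. Thus the Kullback–Leibler term, usually present to control sampling error, also controls the shift in all but $k$ directions.

## 2 Domain Adaptation Setting and the Previous Analyses

**Notations.** The input space $\mathbf X$ is the unit sphere of $\mathbb R^d$, and $Y=\{-1,1\}$. The source and target domains $\mathcal S,\mathcal T$ are distributions on $\mathbf X\times Y$, with marginals $\mathcal S_{\mathbf X},\mathcal T_{\mathbf X}$. We put $\mathcal M=\frac12(\mathcal S_{\mathbf X}+\mathcal T_{\mathbf X})$. The learner receives independent samples $S\sim(\mathcal S)^m$ and $T\sim(\mathcal T_{\mathbf X})^m$.

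A voter is a function $h(x)=g(\Theta x)$, where $\Theta\in\mathbb R^{p\times d}$ and $g:\mathbb R^p\to Y$ belongs to any measurably parameterized family. Under the prior $\pi$, the matrix $\Theta$ has the standard Gaussian law $\gamma$, and $g$ is independent of $\Theta$ with an arbitrary law. The linear classifiers of [1] correspond to $p=1$ and $g=\operatorname{sign}$; for them, normalizing the inputs changes nothing. Networks with a fully connected first layer are another example. A posterior $\rho$ is *any* distribution of $(\Theta,g)$ with $\mathrm{KL}(\rho\|\pi)<\infty$.

Let $W_\rho(x,y)=\Pr_{h\sim\rho}(h(x)\ne y)$. On a domain $\mathcal D$, the Gibbs risk, the disagreement and the joint error are

$$
\mathbf R_{\mathcal D}(G_\rho)=\mathbf E_{\mathcal D}W_\rho,\qquad \mathbf d_{\mathcal D_{\mathbf X}}(\rho)=2\,\mathbf E_{\mathcal D}W_\rho(1-W_\rho),\qquad \mathbf e_{\mathcal D}(\rho)=\mathbf E_{\mathcal D}W_\rho^2 .
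$$

The risk of the majority vote is at most twice the Gibbs risk, and [5]

$$
\mathbf R_{\mathcal D}(G_\rho)=\tfrac12\mathbf d_{\mathcal D_{\mathbf X}}(\rho)+\mathbf e_{\mathcal D}(\rho). \tag{2}
$$

For $q\in(1,\infty]$, let $\beta_q(\mathcal T\|\mathcal S)$ be the $L^q(\mathcal S)$ norm of $d\mathcal T/d\mathcal S$, or $\infty$ if this density does not exist. Given a subspace $V$, we write $P$ for the orthogonal projection on $V$, $P^\perp=I-P$, and $\mathcal D_V$ for the law of $(Px,y)$ under $\mathcal D$. Finally, $\mathrm{kl}$ is the KL divergence between Bernoulli laws, $\Phi$ is the standard Gaussian upper tail, and hats denote empirical quantities.

**The Previous PAC-Bayesian Analysis.** We build on the following two results.

**Theorem 1** (Germain et al. [1, Th. 3]). *For all $q\in(1,\infty]$ and all $\rho$,*

$$
\mathbf R_{\mathcal T}(G_\rho)\le\tfrac12\mathbf d_{\mathcal T_{\mathbf X}}(\rho)+\beta_q(\mathcal T\|\mathcal S)\,\mathbf e_{\mathcal S}(\rho)^{1-1/q}.
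$$

**Theorem 2** (Germain et al. [1, Th. 4]). *Let $a,c>0$ and $\delta\in(0,1]$. Each inequality below holds for all $\rho$ with probability at least $1-\delta$:*

$$
\mathbf d_{\mathcal T_{\mathbf X}}(\rho)\le\overline{\mathbf d}(\rho):=\frac{c\,\widehat{\mathbf d}_T(\rho)+\frac{2\mathrm{KL}(\rho\|\pi)+\ln(1/\delta)}m}{1-e^{-c}},\qquad
\mathbf e_{\mathcal S}(\rho)\le\overline{\mathbf e}(\rho):=\frac{a\,\widehat{\mathbf e}_S(\rho)+\frac{2\mathrm{KL}(\rho\|\pi)+\ln(1/\delta)}m}{1-e^{-a}}.
$$

The later paper [2] allows target mass outside the source support, but charges it the risk of the worst voter. For disjoint supports this gives nothing.

**Other Related Analyses.** Wasserstein bounds [6] need no overlap, but they require Lipschitz predictors. Density ratios have been measured on reduced representations in [7, 8, 9]. The bounds of [7] concern predictors that factor through the representation, and involve an information loss that unlabeled data do not determine. Our voters do not factor through the subspace, and our additional geometric term involves no labels.

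The closest idea comes from Bayesian inverse problems [10, 11], where a posterior is replaced by the prior outside a subspace. There, the subspace is adapted to the posterior, and the error is controlled through gradients of the log-likelihood. We need one subspace for all posteriors, with no smoothness.

For DALC's posteriors $\mathcal N(w,I)$ alone, such a subspace is easy to find. Indeed $W_\rho=\Phi(y\,w\cdot x)$, and the top $k$ principal components of $\mathcal M$ give $\mathbf E(w\cdot P^\perp x)^2\le\|w\|^2/(k+1)$. Th. 6 below shows that this approach fails for general posteriors. We use instead a partial version of the Forster transform [13, 15], which is also known as Tyler's estimator [16]. The full transform was applied to halfspaces under distribution shift in [17].

## 3 A Domain Adaptation Bound on a Subspace and Its Algorithm

We first measure how spread out the inputs are outside a subspace $V$. For a symmetric matrix $\Gamma\succeq0$, let

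$$
u_\Gamma(x)=\frac{\Gamma^{1/2}x}{\|\Gamma^{1/2}x\|}\quad(\text{and }u_\Gamma(x)=0\text{ if }\Gamma x=0),\qquad
\tau(\Gamma)=\lambda_{\max}\Big(\mathop{\mathbf E}_{x\sim\mathcal M}u_\Gamma(x)u_\Gamma(x)^\top\Big).
$$

Let $\mathcal C(V)$ be the set of matrices $0\preceq\Gamma\preceq I$ that act as the identity on $V^\perp$, and define

$$
\tau(V)=\inf_{\Gamma\in\mathcal C(V)}\tau(\Gamma)\ \in[0,1]. \tag{3}
$$

For instance, $\tau(P^\perp)$ is small when the normalized residuals point in many different directions. The quantity $\tau(V)$ depends neither on the labels nor on the voters.

**Theorem 3.** *Let $V$ be a subspace, let $q\in(1,\infty]$, and suppose $\beta=\beta_q(\mathcal T_V\|\mathcal S_V)$ is finite. For all $\rho$, with $\varepsilon=\sqrt{\tau(V)\,\mathrm{KL}(\rho\|\pi)}$, we have*

$$
\mathbf R_{\mathcal T}(G_\rho)\le\tfrac12\mathbf d_{\mathcal T_{\mathbf X}}(\rho)+\Big(\sqrt\beta\,\big(\sqrt{\mathbf e_{\mathcal S}(\rho)}+\varepsilon\big)^{1-1/q}+\varepsilon\Big)^2 .
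$$

*For $q=\infty$, we have more precisely*

$$
\mathbf R_{\mathcal T}(G_\rho)\le\tfrac12\mathbf d_{\mathcal T_{\mathbf X}}(\rho)+\Big(\sqrt{\beta\,\mathbf e_{\mathcal S}(\rho)}+\sqrt{\beta+1}\;\varepsilon\Big)^2 . \tag{4}
$$

The proof uses the geometric Brascamp–Lieb inequality [12, 13] in its entropy form [14]: *if orthogonal projections $P_i$ and weights $c_i\ge0$ satisfy $\sum_ic_iP_i=I$, then every probability measure $\nu$ satisfies $\sum_ic_i\mathrm{KL}(P_i\nu\|P_i\gamma)\le\mathrm{KL}(\nu\|\gamma)$*, where $P_i\nu$ is the image of $\nu$.

**Lemma 4.** *For every $\Gamma\in\mathcal C(V)$ and every $\rho$, there is $F:V\times Y\to[0,1]$ with $F(\cdot,1)+F(\cdot,-1)=1$ such that*

$$
\mathop{\mathbf E}_{x\sim\mathcal M}\mathrm{kl}\big(W_\rho(x,y)\,\big\|\,F(Px,y)\big)\le\tau(\Gamma)\,\mathrm{KL}(\rho\|\pi).
$$

*The integrand is the same for both values of $y$.*

*Proof.* Let $\nu$ be a law on $\mathbb R^{p\times d}$ with $\mathrm{KL}(\nu\|\gamma)<\infty$. For a unit vector $u$, let $K_\nu(u)$ be the KL divergence from the law of $Zu$, with $Z\sim\nu$, to $\mathcal N(0,I_p)$. Put $K_\nu(0)=0$.

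Suppose that unit or zero vectors $u_1,\dots,u_N$ satisfy $\frac1N\sum_iu_iu_i^\top\preceq tI$ with $t>0$. We complete $\frac1{tN}\sum_iu_iu_i^\top$ to the identity by adding the spectral decomposition of the difference. Brascamp–Lieb for the projections $Z\mapsto Zuu^\top$ then gives $\frac1N\sum_iK_\nu(u_i)\le t\,\mathrm{KL}(\nu\|\gamma)$. Taking the $u_i$ to be independent copies of $u_\Gamma(x)$, the law of large numbers yields

$$
\mathop{\mathbf E}_{x\sim\mathcal M}K_\nu(u_\Gamma(x))\le\tau(\Gamma)\,\mathrm{KL}(\nu\|\gamma). \tag{5}
$$

Next, we split the prior. Under a law $\bar\pi$, let $A\sim\gamma$, $Z\sim\gamma$ and $g$ be independent, with $g$ following its prior. Set

$$
\Theta=A(I-\Gamma)^{1/2}+Z\,\Gamma^{1/2},
$$

so that $(\Theta,g)\sim\pi$. Let $\bar\rho$ have density $\frac{d\rho}{d\pi}(\Theta,g)$ with respect to $\bar\pi$. Then $(\Theta,g)\sim\rho$ under $\bar\rho$, and $\mathrm{KL}(\bar\rho\|\bar\pi)=\mathrm{KL}(\rho\|\pi)$. Let $\nu_{A,g}$ be the conditional law of $Z$ given $(A,g)$ under $\bar\rho$. By the chain rule,

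$$
\mathbf E_{\bar\rho}\,\mathrm{KL}(\nu_{A,g}\|\gamma)\le\mathrm{KL}(\rho\|\pi). \tag{6}
$$

Since $I-\Gamma$ vanishes on $V^\perp$ and $\|x\|=1$, both $f(x)=(I-\Gamma)^{1/2}x$ and $s(x)=\|\Gamma^{1/2}x\|=\sqrt{1-\|f(x)\|^2}$ depend only on $Px$. Moreover, $\Theta x=Af(x)+s(x)Zu_\Gamma(x)$. We define

$$
F(Px,y)=\Pr\big(g(Af(x)+s(x)\xi)\ne y\big),
$$

where $(A,g)$ follows $\bar\rho$ and $\xi\sim\mathcal N(0,I_p)$ is independent of it. Thus $F$ is obtained from $W_\rho$ by replacing $Zu_\Gamma(x)$ with $\xi$, and $F=W_\rho$ where $s(x)=0$. Convexity of $\mathrm{kl}$ and data processing give

$$
\mathrm{kl}\big(W_\rho(x,y)\|F(Px,y)\big)\le\mathbf E_{\bar\rho}\,K_{\nu_{A,g}}(u_\Gamma(x)).
$$

We average over $x$, and apply Eq. (5) and then Eq. (6). □

*Proof of Th. 3.* Fix $\Gamma\in\mathcal C(V)$ and take $F$ from Lemma 4. Let $\varepsilon_{\mathcal S}$ and $\varepsilon_{\mathcal T}$ be the norms of $W_\rho-F$ in $L^2(\mathcal S)$ and $L^2(\mathcal T)$. By Pinsker's inequality,

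$$
\varepsilon_{\mathcal S}^2+\varepsilon_{\mathcal T}^2=2\,\mathbf E_{\mathcal M}(W_\rho-F)^2\le\tau(\Gamma)\,\mathrm{KL}(\rho\|\pi).
$$

As $F$ is a function of $(Px,y)$ with values in $[0,1]$, Hölder's inequality gives $\mathbf E_{\mathcal T}F^2\le\beta\,(\mathbf E_{\mathcal S}F^2)^{1-1/q}$, as in [1]. Two triangle inequalities then give

$$
\sqrt{\mathbf e_{\mathcal T}(\rho)}\le\sqrt\beta\,\big(\sqrt{\mathbf e_{\mathcal S}(\rho)}+\varepsilon_{\mathcal S}\big)^{1-1/q}+\varepsilon_{\mathcal T}. \tag{7}
$$

For $q=\infty$, we also use $\sqrt\beta\,\varepsilon_{\mathcal S}+\varepsilon_{\mathcal T}\le\sqrt{(\beta+1)(\varepsilon_{\mathcal S}^2+\varepsilon_{\mathcal T}^2)}$. We conclude by taking the infimum over $\Gamma$ and applying Eq. (2). □

The choice $V=\mathbb R^d$ has $\tau(V)=0$ and recovers Th. 1. A smaller $V$ can do much better. Let $b_0,b_1,\dots$ be orthonormal, let $y$ be uniform, and let $x=(y\,b_0+b_J)/\sqrt2$. Here $b_0$ is a word shared by the domains. The index $J$ is uniform on $\{1,\dots,n\}$ in the source and on $\{n+1,\dots,2n\}$ in the target, with any dependence on $y$.

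In this example $\beta_q(\mathcal T\|\mathcal S)=\infty$, and the Wasserstein distance between the marginals is at least 1. For linear voters, the extra term of [2] equals 1 and the $\mathcal H\Delta\mathcal H$-divergence of [3] is maximal. Yet $V=\operatorname{span}(b_0)$ has $\beta=1$ and $\tau(V)\le1/(2n)$. Hence every posterior satisfies $\sqrt{\mathbf e_{\mathcal T}(\rho)}\le\sqrt{\mathbf e_{\mathcal S}(\rho)}+\sqrt{\mathrm{KL}(\rho\|\pi)/n}$.

A projection can be injective on discrete data, so it is useful that approximate overlap suffices for linear voters. Suppose $s(x)>0$ almost surely, and put $\zeta=y f(x)/s(x)\in V$. Then $F=\mathbf E_{\bar\rho}\Phi(A\zeta)$. Talagrand's inequality [18] bounds the 2-Wasserstein distance from $\nu$ to $\gamma$ by $\sqrt{2\mathrm{KL}(\nu\|\gamma)}$, so $\mathbf E_{\bar\rho}|Az|\le1+\sqrt{2\mathrm{KL}(\rho\|\pi)}$ for unit $z$. Since $|\Phi'|\le0.4$, the function $F$ is Lipschitz in $\zeta$ with constant $1+\sqrt{\mathrm{KL}(\rho\|\pi)}$. Now let $\mathcal S',\mathcal T'$ be any laws within 2-Wasserstein distance $\omega$ of the source and target laws of $\zeta$. Then Eq. (7) holds with $\beta=\beta_q(\mathcal T'\|\mathcal S')$, after adding $\omega\,(1+\sqrt{\mathrm{KL}(\rho\|\pi)})$ to $\varepsilon_{\mathcal S}$ and $\varepsilon_{\mathcal T}$.

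**A Small Subspace Always Exists.** The example had a special structure, but none is needed. Together with Th. 3, the next theorem proves Eq. (1).

**Theorem 5.** *For any marginals $\mathcal S_{\mathbf X},\mathcal T_{\mathbf X}$ and any integer $k\ge0$, there is a subspace $V$ with $\dim V\le k$ and $\tau(V)\le1/(k+1)$.*

*Proof.* Let $r=k+1$ and $\sigma>0$. Let $\Gamma_\sigma$ minimize

$$
r\mathop{\mathbf E}_{x\sim\mathcal M}\ln(x^\top\Gamma x+\sigma)-\ln\det\Gamma\qquad\text{over }0\prec\Gamma\preceq I .
$$

A minimizer exists because the first term is bounded, while the second tends to $+\infty$ as $\Gamma$ becomes singular. Let $Q$ be the orthogonal projection on the range of $I-\Gamma_\sigma$, and set

$$
v_\sigma(x)=\frac{\Gamma_\sigma^{1/2}x}{\sqrt{x^\top\Gamma_\sigma x+\sigma}},\qquad U=r\,\mathbf E\,v_\sigma v_\sigma^\top .
$$

We claim that

$$
Q\preceq U\preceq I. \tag{8}
$$

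The negative gradient of the objective at $\Gamma_\sigma$ is

$$
\Lambda=\Gamma_\sigma^{-1}-r\,\mathbf E\,\frac{xx^\top}{x^\top\Gamma_\sigma x+\sigma}.
$$

The feasible set is convex, so $\operatorname{tr}(\Lambda(\Gamma-\Gamma_\sigma))\le0$ for every feasible $\Gamma$. Taking $\Gamma=\Gamma_\sigma-zz^\top$ with $z$ small shows that $\Lambda\succeq0$. Taking $\Gamma=I$ then shows that $\Lambda(I-\Gamma_\sigma)=0$. Hence the range of $\Lambda$ lies in $\ker Q$, where $\Gamma_\sigma$ is the identity, and

$$
\Lambda=\Gamma_\sigma^{1/2}\Lambda\Gamma_\sigma^{1/2}=I-U\preceq I.
$$

It follows that $0\preceq\Lambda\preceq I-Q$, which is Eq. (8).

Since $\|v_\sigma\|<1$, Eq. (8) gives $\operatorname{rank}(I-\Gamma_\sigma)\le\operatorname{tr}U<k+1$. Choose $\sigma_j\to0$ such that $\Gamma_{\sigma_j}$ converges, say to $\Gamma_*$. The range $V$ of $I-\Gamma_*$ has dimension at most $k$, and $\Gamma_*\in\mathcal C(V)$. If $\Gamma_*x\ne0$, then $v_{\sigma_j}(x)\to u_{\Gamma_*}(x)$; otherwise $u_{\Gamma_*}(x)=0$. By Fatou's lemma and Eq. (8), $\mathbf E(z\cdot u_{\Gamma_*})^2\le1/r$ for every unit $z$. Thus $\tau(\Gamma_*)\le1/r$. □

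**Tightness.** By Eq. (2), the content of Eq. (4) is a bound on $\sqrt{\mathbf e_{\mathcal T}(\rho)}-\sqrt{\beta\,\mathbf e_{\mathcal S}(\rho)}$. We show that its constant is sharp, that no label-free subspace has a better rate at $\beta=1$, and that principal components cannot replace the subspace of Th. 5.

**Theorem 6.** *The following statements hold already for linear voters.*

*(i) For each integer $\beta\ge1$, Eq. (4) becomes false if $\sqrt{\beta+1}$ is replaced by a smaller number.*

*(ii) Let $k\ge1$, and let both marginals be uniform on the sphere of $\mathbb R^{k+1}$. For every $V$ with $\dim V\le k$ and every $\kappa>0$, there are labelings with $\mathcal S_V=\mathcal T_V$ and a posterior with $\mathrm{KL}(\rho\|\pi)=\kappa$ such that*

$$
\sqrt{\mathbf e_{\mathcal T}(\rho)}-\sqrt{\mathbf e_{\mathcal S}(\rho)}\ge\frac1{27}\min\Big\{1,\sqrt{\frac{\kappa}{k+1}}\Big\}.
$$

*(iii) For each $k\ge2$, there are domains such that $\mathcal S_V=\mathcal T_V$ for the span $V$ of the top $k$ eigenvectors of $\mathbf E_{\mathcal M}xx^\top$, and a posterior with*

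$$
\mathrm{KL}(\rho\|\pi)\le\ln(7k^{3/2}),\qquad\mathbf e_{\mathcal S}(\rho)=\mathbf d_{\mathcal T_{\mathbf X}}(\rho)=0,\qquad\mathbf R_{\mathcal T}(G_\rho)=\tfrac12 .
$$

*Proof.* (i) All labels are $+1$. The source puts mass $1-1/\beta$ on $b_0$, and mass $1/(\beta n)$ on each of $b_1,\dots,b_n$. The target is uniform on $\beta n$ further basis vectors. For $V=\operatorname{span}(b_0)$, we have $\beta_\infty(\mathcal T_V\|\mathcal S_V)=\beta$ and $\tau(V)\le1/(2\beta n)$.

Let $\rho$ keep the coordinates of the weight vector independent and reweight only their signs. For small $t>0$, the probability of a positive sign is 1 for $b_0$, $\frac12+\beta t$ for the other source vectors, and $\frac12-t$ for the target vectors. Then $\sqrt{\mathbf e_{\mathcal T}(\rho)}-\sqrt{\beta\mathbf e_{\mathcal S}(\rho)}=(\beta+1)t$. Also, for fixed $\beta$,

$$
\mathrm{KL}(\rho\|\pi)=\ln2+2n\beta(\beta+1)t^2\,(1+O(t^2)).
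$$

Thus $\varepsilon^2\le(\beta+1)t^2(1+O(t^2))+O(1/n)$. Let $n\to\infty$, and then $t\to0$.

(ii) Take a unit vector $z\perp V$. Label the source by $\operatorname{sign}(z\cdot x)$ and the target by its opposite. The reflection along $z$ preserves $Px$ and the uniform law, so $\mathcal S_V=\mathcal T_V$. For $\rho=\mathcal N(\sqrt{2\kappa}\,z,I)$,

$$
\mathbf e_{\mathcal T}(\rho)-\mathbf e_{\mathcal S}(\rho)=\mathbf E\big[1-2\Phi(\sqrt{2\kappa}\,|z\cdot x|)\big]\ge\tfrac23\,\mathbf E\min\{1,\sqrt{2\kappa}\,|z\cdot x|\}.
$$

We have $\mathbf E(z\cdot x)^2=\frac1{k+1}$ and $\mathbf E(z\cdot x)^4\le\frac3{(k+1)^2}$. By the Paley–Zygmund inequality, $(z\cdot x)^2\ge\frac1{2(k+1)}$ with probability at least $\frac1{12}$. We finish by dividing by $\sqrt{\mathbf e_{\mathcal T}(\rho)}+\sqrt{\mathbf e_{\mathcal S}(\rho)}\le\frac32$.

(iii) Let $\theta=1/(2\sqrt k)$. Both marginals put mass $\frac1{2(k-1)}$ on each point $x_i=(b_0+b_i)/\sqrt2$ with $1\le i<k$, and mass $\frac14$ on each of $x_\pm=\cos\theta\,b_k\pm\sin\theta\,b_{k+1}$. The $x_i$ have label $+1$. The points $x_\pm$ have labels $\pm1$ in the source and $\mp1$ in the target.

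The Gram matrix of the $x_i$ dominates $I/2$, so they contribute $k-1$ eigenvalues of size at least $\frac1{4(k-1)}$. The other nonzero eigenvalues are $\frac12\cos^2\theta$ and $\frac12\sin^2\theta\le\frac1{8k}$. Hence $V=\operatorname{span}(x_1,\dots,x_{k-1},b_k)$. Since $Px_+=Px_-$, we get $\mathcal S_V=\mathcal T_V$.

Let $\rho$ be the prior conditioned on making no source error. Under the prior, all the $x_i$ are classified correctly with probability $1/k$, the chance that a given one of $k$ independent Gaussians is the largest. Independently, $x_\pm$ are classified correctly on a planar wedge of angle $2\theta$, whose probability exceeds $\theta/3.5$. This bounds the KL divergence. All voters in $\rho$ agree on every input, and they err on exactly half of the target. □

**PAC-Bayesian Generalization Bound.** Let $\widehat\tau(\Gamma)$ and $\widehat\tau(V)$ be defined as in Eq. (3), with $\mathcal M$ replaced by the empirical distribution of the $2m$ inputs. The next result holds for all subspaces simultaneously, so $V$ may be chosen from the same samples. It involves neither $d$ nor $\dim V$.

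**Theorem 7.** *For any domains and any $\delta\in(0,1]$, with probability at least $1-\delta$ over $(S,T)$, every subspace $V$ satisfies*

$$
\tau(V)\le\overline\tau(V):=260\,\max\Big\{\widehat\tau(V),\frac{\ln(4m/\delta)}m\Big\}.
$$

*Proof.* We use two facts. First, for any input distribution and any $\alpha,\alpha'>0$,

$$
\alpha\Gamma\preceq\Gamma'\preceq\alpha'\Gamma\quad\Longrightarrow\quad\tau(\Gamma')\le\frac{\alpha'}{\alpha}\,\tau(\Gamma). \tag{9}
$$

Indeed, the two matrices have the same kernel, and $\Gamma'^{1/2}=H\Gamma^{1/2}$ for some $H$ with $\|H\|^2\le\alpha'$. So $u_{\Gamma'}(x)$ equals $Hu_\Gamma(x)$ times a scalar of size at most $\alpha^{-1/2}$.

The second fact is the matrix Bernstein inequality with intrinsic dimension [19, Th. 7.7.1]. Let $X_i$ be independent centered symmetric matrices with $\lambda_{\max}(X_i)\le\ell$ and $\sum_i\mathbf EX_i^2\preceq\Sigma$. For $t\ge\|\Sigma\|^{1/2}+\ell/3$,

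$$
\Pr\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{t^2/2}{\|\Sigma\|+\ell t/3}\Big).
$$

Put $n=2m$ and $L=\ln(4m/\delta)$. Fix an integer $r$ with $1\le r\le n/(10L)$, and take $\Gamma_\sigma,v_\sigma,U,Q,\sigma_j,\Gamma_*$ from the proof of Th. 5. None of these depends on the samples.

*Step 1: one concentration event.* Write $v_i=v_\sigma(x_i)$ and $\widehat U=\frac rn\sum_iv_iv_i^\top$, so that $\mathbf E\widehat U=U$. The matrices $X_i=\frac rn(\mathbf Ev_iv_i^\top-v_iv_i^\top)$ satisfy $\lambda_{\max}(X_i)\le r/n$ and $\sum_i\mathbf EX_i^2\preceq\frac rnU$. Take $\Sigma=\frac rnU'$, where $U'$ is $U$ with one largest eigenvalue raised to 1. Then $\|\Sigma\|=r/n\le1/10$ and $\operatorname{tr}U'\le r+1$. With $t=\frac12$, we obtain $U\preceq\widehat U+\frac12I$ except with probability

$$
4(r+1)\,e^{-3n/(28r)}\le8re^{-L}.
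$$

On this event, Eq. (8) gives $I\preceq2(I-Q)+2\widehat U$. We multiply on both sides by $\Gamma_\sigma^{-1/2}$, which leaves $I-Q$ unchanged, and get

$$
\Gamma_\sigma^{-1}\preceq2I+\frac{2r}n\sum_i\frac{x_ix_i^\top}{x_i^\top\Gamma_\sigma x_i}. \tag{10}
$$

By the reverse Fatou lemma, with probability at least $1-8re^{-L}$, Eq. (10) holds for infinitely many $\sigma_j$. We assume this in Step 2.

*Step 2: all subspaces at once.* Let $V$ satisfy $\widehat\tau(V)<\frac1{4r}$, and choose $\Delta\in\mathcal C(V)$ with $\widehat\tau(\Delta)\le\frac1{4r}$. For $\sigma$ satisfying Eq. (10), let $\mu=\lambda_{\max}(\Delta^{1/2}\Gamma_\sigma^{-1}\Delta^{1/2})$. Then $\Delta\preceq\mu\Gamma_\sigma$, so

$$
\frac{\Delta^{1/2}x_ix_i^\top\Delta^{1/2}}{x_i^\top\Gamma_\sigma x_i}\preceq\mu\,u_\Delta(x_i)u_\Delta(x_i)^\top .
$$

Multiplying Eq. (10) on both sides by $\Delta^{1/2}$ therefore gives $\mu\le2+2r\mu\,\widehat\tau(\Delta)\le2+\mu/2$, that is, $\mu\le4$. (Similar self-bounding arguments are used for Lewis weights [20].) Hence $P^\perp\preceq\Delta\preceq4\Gamma_\sigma$, and in the limit $P^\perp\preceq4\Gamma_*$.

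Let $\Gamma'=P\Gamma_*P+P^\perp\in\mathcal C(V)$, and write $|z|_*=\|\Gamma_*^{1/2}z\|$. For every $z$,

$$
|z|_*\le|Pz|_*+\|P^\perp z\|,\qquad\|P^\perp z\|\le2|z|_*,\qquad|Pz|_*\le|z|_*+\|P^\perp z\|\le3|z|_* .
$$

Thus $\frac12\Gamma_*\preceq\Gamma'\preceq13\,\Gamma_*$. Since $\tau(\Gamma_*)\le1/r$, Eq. (9) gives $\tau(V)\le26/r$.

*Step 3: union bound.* We apply this to all powers of two $r\le n/(10L)$. The total failure probability is at most $16\frac n{10L}e^{-L}\le\delta$. If $\overline\tau(V)\ge1$, there is nothing to prove. Otherwise, choose a power of two with $26/\overline\tau(V)\le r<52/\overline\tau(V)$. Then $r<n/(10L)$ and $\widehat\tau(V)<\frac1{5r}$, so $\tau(V)\le26/r\le\overline\tau(V)$. □

**Theorem 8.** *For any domains, any $a,c>0$ and any $\delta\in(0,1]$, with probability at least $1-3\delta$, for all $\rho$, all $t>0$ and all $V$ with $\beta_V=\beta_\infty(\mathcal T_V\|\mathcal S_V)<\infty$,*

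$$
\mathbf R_{\mathcal T}(G_\rho)\le\tfrac12\overline{\mathbf d}(\rho)+(1+t)\,\beta_V\,\overline{\mathbf e}(\rho)+\big(1+\tfrac1t\big)(\beta_V+1)\,\overline\tau(V)\,\mathrm{KL}(\rho\|\pi).
$$

*Proof.* Apply $(\alpha+\alpha')^2\le(1+t)\alpha^2+(1+1/t)\alpha'^2$ to Eq. (4), and then use Th. 2 and Th. 7. □

**The Algorithm.** Up to scaling and an additive constant, the bound of Th. 8 has the form $C\,\widehat{\mathbf d}_T(\rho)+B\,\widehat{\mathbf e}_S(\rho)+\mathrm{KL}(\rho\|\pi)$. This is exactly the objective of DALC [1]. The subspace enters only through the hyperparameters $B$ and $C$. So that objective remains justified when the domains overlap only on a subspace with small $\tau$, even if the learner never identifies the subspace.

To evaluate the bound, one needs an explicit $V$. Suppose that the $n=2m$ inputs are linearly independent, as is typical when $d\gg m$. Given $0<r<n$, minimize over $\alpha\in\mathbb R^n$

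$$
\ln\det\Big(I+\sum_ie^{\alpha_i}x_ix_i^\top\Big)-\frac rn\sum_i\alpha_i . \tag{11}
$$

By the Cauchy–Binet formula, the determinant equals $\sum_J\det(G_J)\exp(\sum_{i\in J}\alpha_i)$, where $G_J$ ranges over the principal submatrices of the Gram matrix. All these coefficients are positive. The objective is therefore convex, and it depends only on the Gram matrix. It has a minimizer, since it exceeds a constant plus $\sum_i(\max\{\alpha_i,0\}-\frac rn\alpha_i)$.

At the minimizer, $\Gamma=(I+\sum_ie^{\alpha_i}x_ix_i^\top)^{-1}$ satisfies $e^{\alpha_i}x_i^\top\Gamma x_i=r/n$ for all $i$, which is a regularized Tyler equation [21]. Consequently

$$
\frac rn\sum_iu_\Gamma(x_i)u_\Gamma(x_i)^\top=I-\Gamma,
$$

so $\widehat\tau(\Gamma)\le1/r$ and $\operatorname{tr}(I-\Gamma)=r$. Let $V$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue below $\frac12$. Then $\dim V<2r$ and $\Gamma\preceq P\Gamma P+P^\perp\preceq2\Gamma$. Eq. (9) gives $\widehat\tau(V)\le2/r$, and Th. 7 transfers this to the true marginals.

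**Limitations.** As in [1], the density ratio cannot be estimated without target labels. Our results weaken the assumption made on it, but they do not make it small for every pair of domains. In Eq. (1), a small additional term requires $k$ of order $\beta\,\mathrm{KL}(\rho\|\pi)$. Th. 6 shows that the linear dependence on the KL divergence is necessary. We do not know whether the factor $\beta$ is necessary for the best subspace. We report no experiments.

## References

[1] P. Germain, F. Laviolette, A. Habrard, and E. Morvant. A new PAC-Bayesian view of domain adaptation. 2015.

[2] P. Germain, A. Habrard, F. Laviolette, and E. Morvant. A new PAC-Bayesian perspective on domain adaptation. In *ICML*, 2016. arXiv:1506.04573.

[3] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. Wortman Vaughan. A theory of learning from different domains. *Mach. Learn.*, 79:151–175, 2010.

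[4] C. Cortes, Y. Mansour, and M. Mohri. Learning bounds for importance weighting. In *NIPS*, 2010.

[5] A. Lacasse, F. Laviolette, M. Marchand, P. Germain, and N. Usunier. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. In *NIPS*, 2006.

[6] J. Shen, Y. Qu, W. Zhang, and Y. Yu. Wasserstein distance guided representation learning for domain adaptation. In *AAAI*, 2018.

[7] F. Johansson, D. Sontag, and R. Ranganath. Support and invertibility in domain-invariant representations. In *AISTATS*, 2019.

[8] P. Stojanov, M. Gong, J. Carbonell, and K. Zhang. Low-dimensional density ratio estimation for covariate shift correction. In *AISTATS*, 2019.

[9] M. Pournaderi. Sketched calibration for conformal prediction under covariate shift. arXiv:2610.09208, 2026.

[10] O. Zahm, T. Cui, K. Law, A. Spantini, and Y. Marzouk. Certified dimension reduction in nonlinear Bayesian inverse problems. *Math. Comp.*, 91, 2022. arXiv:1807.03712.

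[11] M. Li, T. Cui, F. Li, Y. Marzouk, and O. Zahm. Sharp detection of low-dimensional structure in probability measures via dimensional logarithmic Sobolev inequalities. arXiv:2406.13036, 2024.

[12] K. Ball. Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, LNM 1376, 1989.

[13] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 134:335–361, 1998.

[14] E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.*, 19:373–405, 2009.

[15] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 65:612–625, 2002.

[16] D. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 15:234–251, 1987.

[17] A. Klivans, S. Patel, K. Stavropoulos, and A. Vasilyan. Equivalence of coarse and fine-grained models for learning with distribution shift. arXiv:2605.07005, 2026.

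[18] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6:587–600, 1996.

[19] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8:1–230, 2015.

[20] M. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

[21] F. Pascal, Y. Chitour, and Y. Quek. Generalized robust shrinkage estimator and its application to STAP detection problem. *IEEE Trans. Signal Process.*, 62, 2014.
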